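# A Data-Rate Theorem for Sustaining Adoption in Finite-Population Adoption-Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much feedback a planner needs to keep an innovation alive by nudging opinions with a small budget. We study the finite-population process behind the adoption-opinion model of Alutto et al. on bounded-degree networks that locally repeat a fixed pattern. We assume that adoption dies out without nudges, and that under full nudging it grows in total but decays in each single community. There is then a critical data rate $R^*$, given by a formula in the $\ell^p$ growth rates of the linearized dynamics. Below $R^*$ bits per step, every policy loses all adopters in logarithmic time, provided the pattern repeats over a range logarithmic in the budget. If adoption feeds back on opinions, this holds up to a probability that vanishes with the community size. Above $R^*$, a budget and a community size polylogarithmic in the horizon suffice, however large the network. For identical individuals on strong expanders, we also bound the sustainable number of adopters in terms of budget and data rate. There, feedback sustains a positive fraction of adopters for an exponentially long time, at budgets for which every open-loop policy fails.

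## I. Introduction

Many sustainable practices spread by imitation and fade when public support is withdrawn. Since no planner can address a whole population indefinitely, it matters whether a practice can be maintained with resources that do not grow with the population.

Alutto, Xu, Dabbene, Ishii and Ravazzi [1] study such interventions in a model that couples susceptible-adopter-dissatisfied dynamics with Friedkin–Johnsen opinions [2]. Their planner nudges opinions under a budget. In simulations, Model Predictive Control (MPC) outperforms a constant policy, which they present as an advantage of feedback. Feasibility and convergence of the scheme are treated in [3], and competing technologies in [4]. Feedback and constant policies are also compared numerically, in a related model, in [5].

The model of [1] is deterministic, so the inputs of any feedback law can be computed in advance and replayed in open loop. The comparison therefore measures the value of timing. It leaves open what observing the population is worth.

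In epidemic control, the budget needed for eradication depends on the cuts of the network [6] and on the quality of the observations [7]. For linear systems, data-rate theorems give the exact number of bits needed for stabilization [8], [9]. Information about a random environment is also known to bound gains in population growth [10]. To our knowledge, no data-rate theorem is available for sustaining a spreading process.

We first prove such a theorem for the finite-population process whose mean-field equations are those of [1]. When adopters multiply but disperse, a small campaign has to follow them, and reporting where they went costs bits. The critical rate is

$$R^*=\max_{1<p\le\infty}\ \frac{p}{p-1}\log_2\frac1{\rho_p},$$

where $\rho_p$ is the $\ell^p$ growth rate of adoption under full nudging. The two layers may be directed and different, and there may be finitely many types of community.

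We then turn from survival to the level of adoption. Consider identical individuals on a sufficiently strong expander, a budget $C$ that is at most a small fraction of the population, and a data rate $R$. We show that order $\min\{C,R\}$ adopters can be sustained once this minimum exceeds a constant. No policy sustains more than order $\min\{C,C^{1/q}R^{1-1/q}\}$, where $q$ can be taken larger as the expansion improves.

Several ingredients come from earlier work. Total growth with local decay is the weak-survival phase of contact processes and branching random walks on trees [11], [12]. For random walks on groups, the rates $\rho_p$ correspond to the asymptotic Rényi entropies of [13]. The optimization over $p$ has the form of the strong-converse exponent in source coding, and we use the method of types [14]. Counting the possible input sequences is standard in data-rate theory.

Section II describes the model and the policies. Section III presents the data-rate theorem, Section IV studies the level of adoption, and Section V concludes. The proofs are in the Appendix.

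### A. Notation

We write $e_k$ for the $k$th unit vector, $\mathbf 1$ for the all-one vector and $\mathbf 1_{\mathcal U}$ for the indicator of a set $\mathcal U$. The $\ell^p$ norm is $\|\cdot\|_p$, and $|v|=\|v\|_1$. Vector inequalities are entrywise. We set $p/(p-1)=1$ for $p=\infty$. The letters $c$ and $K$ denote small and large positive constants, which may change between formulas.

## II. Model Description

Let $\mathcal V$ be a finite or countable set of communities. The physical and social layers are given by row-stochastic matrices $W$ and $\tilde W$. Distances refer to the undirected union of the two layers, whose degrees are at most $D$.

### A. Adoption dynamics

Community $j$ has $N$ members, an opinion $x_j(t)\in[0,1]$ and rates $\beta_j,\gamma_j,\theta_j,\delta_j\in(0,1)$. At every step, each member draws an independent *mark*. It consists of a uniform number $U\in[0,1]$ and an independent contact, who is a uniform member of community $k$ with probability $W_{jk}$. The transitions are as follows:

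- A susceptible member adopts if $U<\beta_jx_j$ and the contact is an adopter. It becomes dissatisfied if $U>1-\theta_j(1-x_j)$.
- An adopter becomes dissatisfied if $U<\delta_j$.
- A dissatisfied member becomes susceptible if $U<\gamma_jx_j$.

Let $A_j(t)$ be the number of adopters, with $|A(0)|<\infty$. Let $a_j=A_j/N$, and let $s_j$ be the susceptible fraction. The conditional means of the next fractions are

$$\begin{aligned}
s_j^+&=s_j-\beta_jx_js_j(Wa)_j+\gamma_jx_j(1-s_j-a_j)-\theta_j(1-x_j)s_j,\\
a_j^+&=(1-\delta_j)a_j+\beta_jx_js_j(Wa)_j.
\end{aligned}\tag{1}$$

### B. Opinion dynamics

Opinions start from predispositions $x(0)=x^0$, with $x_j^0\in(0,1]$, and follow

$$x(t+1)=\operatorname{diag}(\alpha)\,(x^0+u(t))+\Lambda\tilde Wx(t)+\Xi Wa(t).\tag{2}$$

Here $\Lambda=\operatorname{diag}(\lambda)$, $\Xi=\operatorname{diag}(\xi)$, $\alpha_j>0$, $\lambda_j,\xi_j\ge0$ and $\alpha_j+\lambda_j+\xi_j=1$. The nudges satisfy

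$$0\le u(t)\le\mathbf 1-x^0,\qquad |u(t)|\le C.\tag{3}$$

Community $j$ is *fully nudged* when $u_j=1-x_j^0$. Iterating (1) together with (2) gives the controlled model of [1], which we call the *deterministic model*.

### C. Policies and networks

**Definition 1.** A *$(C,R)$-policy* consists of a sensor and a planner, both of whom know the network and the initial state. The sensor observes the entire history of the population, and by time $t$ it has sent $\lfloor Rt\rfloor$ bits. The planner chooses $u(t)$ from these bits, subject to (3). Both may use randomness independent of the marks.

The case $R=0$ covers all constant and time-varying open-loop policies.

To compare networks of different sizes, we fix their local structure. A *template* is an infinite network as above, with $W$ irreducible, whose automorphisms have finitely many orbits. Automorphisms must preserve $W$, $\tilde W$ and all community parameters.

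**Assumption 1.** The network is an *$r$-copy* of a fixed template: each of its balls of radius $r$ is isomorphic, with its center, weights and parameters, to a ball of radius $r$ in the template.

Large tori are copies of lattices, and regular graphs of large girth are copies of trees. The template is an $r$-copy of itself for every $r$.

## III. Data-Rate Results

In the absence of adopters, the limiting opinions under no nudging and under full nudging are

$$x^{\rm off}=(I-\Lambda\tilde W)^{-1}\operatorname{diag}(\alpha)x^0,\qquad x^{\rm on}=(I-\Lambda\tilde W)^{-1}\alpha.$$

At opinion $z$, the limiting susceptible fraction is $\sigma_j(z)=\gamma_jz/(\gamma_jz+\theta_j(1-z))$. Define

$$M(x)=I-\operatorname{diag}(\delta)+\operatorname{diag}\big(\beta_jx_j\sigma_j(x_j)\big)W,$$

and let $M_{\rm on}=M(x^{\rm on})$ and $M_{\rm off}=M(x^{\rm off})$. On a finite network, the spectral radius of $M(x)$ is the reproduction number of [1].

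**Proposition 1.** On a template, the limits

$$\rho_p=\lim_{m\to\infty}\max_k\|M_{\rm on}^me_k\|_p^{1/m},\qquad \rho_{\rm off}=\lim_{m\to\infty}\max_k\|M_{\rm off}^me_k\|_1^{1/m}$$

exist for $1\le p\le\infty$, and $\rho_p$ is a continuous function of $1/p$.

Thus $\rho_1$ measures the growth of the total number of adopters, while $\rho_\infty$ measures growth in the most affected community.

**Assumption 2.** $\rho_{\rm off}<1$ and $\rho_\infty<1<\rho_1$.

For identical communities with simple random walk weights on a Cayley graph, Kesten's theorem [15] shows that $\rho_\infty<\rho_1$ exactly when the graph is non-amenable. Among undirected networks of this kind, Assumption 2 therefore concerns expanding ones and excludes lattices. Define

$$R^*=\max_{1<p\le\infty}\ \frac{p}{p-1}\log_2\frac1{\rho_p}.\tag{4}$$

By Proposition 1 and Assumption 2, the maximum is attained and $0<R^*<\infty$. The constants in Theorems 1 and 2 and in Proposition 2 depend only on the template and on $R$.

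### A. Extinction below the critical rate

**Theorem 1.** Under Assumptions 1 and 2, let $0\le R<R^*$. There are $c,K>0$ such that, whenever $C,N\ge1$ and $r\ge K\log(2C)$, every $(C,R)$-policy satisfies

$$\mathbb P\big(A(t)\ne0\big)\le KC\,|A(0)|\Big(e^{-ct}+\frac1N\Big)\qquad\text{for all }t\ge0.$$

If $\Xi=0$, the term $1/N$ can be omitted.

The deterministic model behaves like the case $R=0$, whatever controller is used.

**Proposition 2.** Under Assumptions 1 and 2, there are $c,K>0$ with the following property. Let $C\ge1$ and $r\ge K\log(2C)$, and suppose that $\Xi=0$ or $|a(0)|\le c/C$. Then every input satisfying (3) gives $|a(t)|\le KCe^{-ct}|a(0)|$ in the deterministic model.

In particular, when $\Xi=0$, the MPC scheme of [1] has no adoption-diffused equilibrium to use as its terminal state on these networks.

### B. Sustained adoption above the critical rate

**Theorem 2.** Under Assumptions 1 and 2, let $R>R^*$. There are $c,K>0$ with the following property. Suppose that the initial adopters are $H\ge K$ members of one community, and that

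$$C\ge H^K,\qquad N\ge H^K,\qquad r\ge K\log H.$$

Then some $(C,R)$-policy satisfies

$$\mathbb P\big(A(t)\neq0\text{ for all }t\le e^{cH}\big)\ge1-e^{-cH}.$$

A horizon $T$ therefore needs a budget that is only a power of $\log T$. The planner fully nudges a ball and periodically moves its center. The sensor picks each new center from a short list, after seeing which listed adopter has started a thriving cluster.

The deterministic model misses this policy because it spreads the descendants of an adopter over all the communities they might reach. In a finite population they occupy only a few of these.

### C. Regular networks

**Corollary 1.** Fix $d\ge3$ and identical communities with $\xi=0$ and

$$\beta\max\Big\{x^0\sigma(x^0),\ \frac{2\sqrt{d-1}}{d}\Big\}<\delta<\beta.$$

Let $W=\tilde W$ be the simple random walk on an $n$-node $d$-regular graph whose girth is at least a fixed positive multiple of $\log n$. Then

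$$R^*=\max_{q\ge2}\ -q\log_2\Big(1-\delta+\frac\beta d\big[(d-1)^{1/q}+(d-1)^{1-1/q}\big]\Big).$$

For each fixed $R\ne R^*$, there are $c,K>0$ such that the following hold with probability tending to one as $n\to\infty$.

1. If $R<R^*$, then under any $(n^c,R)$-policy and from any initial state, adoption disappears within $K\log(nN)$ steps.
2. If $R>R^*$ and $C,N\ge(\log n)^K$, then some $(C,R)$-policy sustains adoption for $n^{c\log n}$ steps, starting from $\lceil\log^2n\rceil$ adopters in one community.

For example, $d=10$, $\beta=0.3$, $\delta=0.2$ and $x^0\le1/2$ give $R^*\approx0.061$. With one bit every 17 steps, the required budget is at least a power of $n$. With one bit every 16 steps, a polylogarithmic budget suffices.

## IV. Budget, Data Rate and Adoption Level

The policy of Theorem 2 keeps only a small group of adopters alive. We now compare cost and effectiveness when the planner wants many adopters. We take $N=1$, so that each node is an individual.

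**Assumption 3.** There are $n$ individuals with identical parameters, and $W$ is the simple random walk on a simple $d$-regular graph. With $x^\diamond=(\alpha x^0+\xi)/(1-\lambda)$ and $x^{\rm on}=\alpha/(1-\lambda)$,

$$\beta x^\diamond<\delta<\beta x^{\rm on}\sigma(x^{\rm on}).$$

The social layer is arbitrary apart from the degree bound $D$. For $\xi=0$, the condition reads $\beta x^0<\delta<\beta$.

**Theorem 3.** Under Assumption 3, fix $q\ge2$. There are $\kappa\in(0,1)$ and $d_0$, depending only on $q$ and the parameters, with the following property. Suppose that $d\ge d_0$ and that all eigenvalues of $W$ but one lie in $[-\kappa,\kappa]$. Then there are $c,K>0$, depending also on $D$ but not on $n$, such that the following hold for $1\le C\le cn$.

1. Every open-loop policy gives $\mathbb E|A(t)|\le ne^{-ct}$. In the deterministic model, every input satisfying (3) gives $|a(t)|\le ne^{-ct}$.
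2. For every $(C,R)$-policy and every $T\ge1$, writing $R_T=R+|A(0)|/T$,
$$\frac1T\sum_{t<T}\mathbb E|A(t)|\le K\min\big\{C,\ C^{1/q}R_T^{1-1/q}\big\}+\frac{K|A(0)|}{T}.$$
3. If $|A(0)|=H$ and $K\le H\le c\min\{C,R\}$, then some $(C,R)$-policy keeps $|A(t)|\ge cH$ for all $t\le e^{cH}$, with probability at least $1-e^{-cH}$.

Random regular graphs of large fixed degree satisfy the spectral condition with high probability [16]. Consider a budget equal to a small fixed fraction of $n$. Every open-loop campaign then fails in logarithmic time, whereas feedback sustains a positive fraction of adopters for an exponentially long time. A data rate linear in $n$ is necessary and sufficient for this.

## V. Conclusion

We identified the critical feedback rate for sustaining adoption with a small budget when adoption grows globally but decays locally. On strong expanders, we also showed that the attainable level of adoption is limited by information as well as by the budget. In both settings, the deterministic model can predict extinction under every controller although feedback succeeds in the finite population.

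Three questions remain open. We have not treated the case $R=R^*$. Theorem 2 needs communities whose size grows polylogarithmically with the horizon, so it does not identify the critical rate for a fixed $N$. Finally, the bounds of Theorem 3 differ by a factor $(C/R)^{1/q}$ when $R<C$.

## Appendix

Throughout, $\mathcal F_t$ denotes the history up to time $t$, including the policy's own randomness. The marks of steps $t,t+1,\dots$ are independent of $\mathcal F_t$.

### A. Growth rates and short lists

*Proof of Proposition 1.* Write $M=M_{\rm on}$. Fix a community $o$ with orbit $O$, and put $w^{(m)}=((M^m)_{jo})_{j\in O}$. For nonnegative numbers, $(\sum y_i)^p\ge\sum y_i^p$. Together with symmetry, this gives

$$\|w^{(m+m')}\|_p\ge\|w^{(m)}\|_p\|w^{(m')}\|_p.$$

The inequality also holds for $p=\infty$. Hence $\|w^{(m)}\|_p^{1/m}$ converges by Fekete's lemma.

The matrix $M$ is irreducible with positive diagonal, and there are finitely many orbits. So for some $m_*$, every community can reach $O$, and can be reached from $O$, by a path of exactly $m_*$ steps and weight at least $c$. It follows that $\|w^{(m+2m_*)}\|_p\ge c^2\|M^me_k\|_p$ for all $k$. Thus $\rho_p$ exists and equals the preceding limit. The same argument applies to $M_{\rm off}$.

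The vector $w^{(m)}$ has at most $(D+1)^m$ nonzero entries. The functions $\omega\mapsto m^{-1}\log_2\|w^{(m)}\|_{1/\omega}$ are therefore Lipschitz on $[0,1]$, with constant $\log_2(D+1)$. They converge uniformly, and their limit is continuous. ∎

These estimates transfer to copies. By the Neumann series, the vectors $x^{\rm on}$ and $x^{\rm off}$ of an $r$-copy agree with those of the template on balls of radius $r/2$, up to an error exponentially small in $r$. Both are bounded away from zero. Hence, for every $\epsilon>0$, there is $K$ such that, for $r\ge K$ and $m\le r/2$,

$$\|M_{\rm on}^me_k\|_p\le K(\rho_p+\epsilon)^m,\qquad \|M_{\rm off}^me_k\|_1\le K(\rho_{\rm off}+\epsilon)^m.\tag{5}$$

**Lemma 1.** Let $R'>R^*$. There is $m$ such that, on every $r$-copy with $r$ large enough, each community $k$ has a list $\mathcal S_k\subset\mathcal V$ with

$$|\mathcal S_k|\le2^{R'm},\qquad\sum_{j\in\mathcal S_k}(M_{\rm on}^m)_{jk}\ge5.$$

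*Proof.* We first work on the template. Since $R'>R^*$ and $\rho_1>1$, we have $\log_2\rho_{1/\omega}+(1-\omega)R'>0$ on $[0,1]$. By uniform convergence, some $w=w^{(m_0)}$ satisfies

$$\min_{0\le\omega\le1}\big[\log_2\|w\|_{1/\omega}+(1-\omega)R'm_0\big]>0.$$

Let $\nu$ range over probability vectors on the support of $w$, and let $\operatorname{Ent}(\nu)$ be the entropy in bits. The Gibbs variational formula reads

$$\log_2\|w\|_{1/\omega}=\max_\nu\Big[\omega\operatorname{Ent}(\nu)+\sum_j\nu_j\log_2w_j\Big].$$

The bracket is concave in $\nu$ and linear in $\omega$. The minimax theorem thus gives a vector $\nu$, which we may take rational, with

$$\sum_j\nu_j\log_2w_j+\min\{\operatorname{Ent}(\nu),R'm_0\}>0.\tag{6}$$

Take $b$ with $b\nu$ integral. There are $2^{b\operatorname{Ent}(\nu)-o(b)}$ words $(j_1,\dots,j_b)$ with empirical distribution $\nu$. Each has weight $\prod_iw_{j_i}=2^{b\sum_j\nu_j\log_2w_j}$. Keep as many of them as possible, up to $2^{R'm_0b}$. By (6), their total weight tends to infinity with $b$.

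For each $k\in O$, fix an automorphism $g_k$ sending $o$ to $k$. A word defines a path by $k_0=o$ and $k_i=g_{k_{i-1}}(j_i)$. This map is injective, and the weight of the path in $M_{\rm on}^{m_0}$ equals that of the word. The endpoints of the retained paths therefore carry arbitrarily large mass of $M_{\rm on}^{m_0b}e_o$.

For a general $k$, prepend a path of $m_*$ steps into $O$ and translate this set of endpoints. For large $b$ and $m=m_*+m_0b$, all resulting lists have mass at least $6$. On copies with $r$ large, they have mass at least $5$. ∎

### B. The local effect of nudges

Fix a small $\eta>0$, then a large integer $\ell$, and then a small $\eta'>0$. The *warm set* $\mathcal W_t$ consists of the communities within distance $\ell$ of one that received a nudge greater than $\eta'$ during $[t-2\ell,t)$. It is determined by past nudges, and

$$|\mathcal W_t|\le2\ell(D+1)^\ell C/\eta'\le KC.$$

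**Lemma 2.** Let $t\ge2\ell$. The following bounds hold throughout $[t-\ell,t]$.

1. If $\Xi=0$, or if $a\le\eta'\mathbf 1$ at all times before $t$, then $x_j\le x_j^{\rm on}+\eta$ for all $j$, and $x_j\le x_j^{\rm off}+\eta$ for $j\notin\mathcal W_t$.
2. If the ball of radius $\ell$ around $j$ is fully nudged during $[t-2\ell,t)$, then $x_j\ge x_j^{\rm on}-\eta$.

*Proof.* Subtract from (2) the fixed-point equation of $x^{\rm on}$ or $x^{\rm off}$, and iterate $\ell$ times. The initial difference contributes at most $\lambda_{\max}^\ell$, and only nudges within distance $\ell$ enter. Nudges and adoption fractions bounded by $\eta'$ contribute at most $\eta'/(1-\lambda_{\max})$. For the lower bound, discard the nonnegative adoption term. ∎

Given an opinion level $z$, call a mark *positive* if $U<\gamma_jz$ and *negative* if $U>1-\theta_j(1-z)$. Such marks are *signed*. An individual is *open* at time $t$ if its last signed mark in $[t-\ell,t)$ exists and is positive, and *closed* if it exists and is negative. For large $\ell$, these events have probabilities within $\eta$ of $\sigma_j(z)$ and $1-\sigma_j(z)$. They do not depend on the policy.

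**Lemma 3.** If $x_j\le z$ during $[t-\ell,t)$, no closed member of $j$ is susceptible at time $t$. If $x_j\ge z$ during this window, every open member that was never an adopter in $[t-\ell,t]$ is susceptible at time $t$.

*Proof.* In the first case, nobody is susceptible just after a negative mark, and becoming susceptible requires a positive mark. In the second case, a member that does not adopt is susceptible just after a positive mark, and it can then become dissatisfied only through a negative mark. ∎

We use the three levels $x_j^{\rm on}\pm\eta$ and $x_j^{\rm off}+\eta$, truncated at one. Errors of order $\eta$ in opinions and susceptible fractions change the entries of $M_{\rm on}$ and $M_{\rm off}$ by factors in $[1-\epsilon,1+\epsilon]$. Here $\epsilon$ can be made arbitrarily small by the choice of $\eta$.

### C. Proofs of Theorem 1 and Proposition 2

Since $R<R^*$, there is $p>1$, with conjugate exponent $q$, such that $2^{R/q}\rho_p<1$. Choose $\epsilon$ and $\varrho$ with

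$$(1+\epsilon)\max\{2^{R/q}(\rho_p+\epsilon),\ \rho_{\rm off}+\epsilon\}<\varrho<1.$$

Let $\tau$ be the first time some $a_j$ exceeds $\eta'$, and put $\tau=\infty$ if $\Xi=0$. Fix $t_0$ and $m\le r/2$, and condition on $\mathcal F_{t_0}$.

*Step 1: possible warm sets.* At most $R(t-t_0)+1$ bits arrive in $(t_0,t]$. Let $\mathcal U_t$ be the union of the sets $\mathcal W_t$ over all values of these bits. Then $\mathcal U_t$ is $\mathcal F_{t_0}$-measurable, and $|\mathcal U_t|\le KC2^{R(t-t_0)}$.

*Step 2: probability of a lineage.* Every adopter at time $t_0+m$ has a *lineage* $i_{t_0},\dots,i_{t_0+m}$. Here $i_t$ is an adopter at time $t$, and either $i_{t+1}=i_t$, or $i_{t+1}$ adopts at step $t$ with contact $i_t$.

Fix a sequence of individuals, and assign a level $z_t$ to each of its adoption steps $t\ge t_0+2\ell$. Consider the event that the sequence is a lineage and that, at each such step, the adopting community has opinion at most $z_t$ throughout $[t-\ell,t]$. We claim that its probability is at most the product of the following factors:

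- $1-\delta_k$ for a step at which the same individual stays in $k$;
- $W_{jk}/N$ for an adoption in $j$ from $k$ before time $t_0+2\ell$;
- $\beta_jz_t(\sigma_j(z_t)+\eta)W_{jk}/N$ for a later adoption in $j$ from $k$.

The mark of $i=i_{t+1}$ at step $t$ accounts for everything except $\sigma_j(z_t)+\eta$. That factor comes from the requirement that $i$ be susceptible at time $t$. If $i$ does not appear in the sequence during $[t-\ell,t)$, we use that $i$ is not closed, by Lemma 3.

Otherwise, let $t'$ be its last appearance in that window. Since $i$ is an adopter at $t'$ and susceptible at $t$, its last signed mark in $(t',t)$ must exist and be positive. This has probability at most $\sigma_j(z_t)$. All these necessary conditions concern disjoint sets of marks, which proves the claim.

*Step 3: summation.* Work on the event $t_0+m\le\tau$. Classify lineages by their last adoption step $t\ge t_0+2\ell$ that takes place in $\mathcal W_t$, if there is one. By Lemma 2, we may use the level $x^{\rm on}+\eta$ up to that step and $x^{\rm off}+\eta$ afterwards. If there is no such step, we use the latter level throughout.

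Summing over individuals cancels the factors $1/N$, and the first $2\ell$ steps cost a constant factor. The expected number of these lineages starting from one adopter in $k$ is therefore at most

$$K(1+\epsilon)^m\Big[\|M_{\rm off}^me_k\|_1+\sum_{h=1}^m\ \sum_{j\in\mathcal U_{t_0+h-1}}(M_{\rm on}^h)_{jk}\,\|M_{\rm off}^{m-h}e_j\|_1\Big].$$

Hölder's inequality and (5) give

$$\sum_{j\in\mathcal U_{t_0+h-1}}(M_{\rm on}^h)_{jk}\le K(C2^{Rh})^{1/q}(\rho_p+\epsilon)^h.$$

Writing $X_t=|A(t)|\,\mathbf 1\{t\le\tau\}$, we conclude that

$$\mathbb E[X_{t_0+m}\mid\mathcal F_{t_0}]\le KC\varrho^mX_{t_0}.\tag{7}$$

*Step 4: iteration.* Choose $m=O(\log(2C))$ with $KC\varrho^m\le\varrho^{m/2}$. The hypothesis on $r$ permits this choice. Iterating (7) gives $\mathbb EX_t\le KC\varrho^{t/2}|A(0)|$.

If $\Xi\ne0$, then $X_\tau>\eta'N$ whenever $\tau<\infty$. Therefore

$$\mathbb P(\tau<\infty)\le\frac1{\eta'N}\sum_t\mathbb EX_t\le\frac{KC|A(0)|}N.$$

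Since $\mathbb P(A(t)\ne0)\le\mathbb EX_t+\mathbb P(\tau<\infty)$, Theorem 1 follows. ∎

For Proposition 2, equation (1) gives $s_j^+\le\gamma_jx_j(1-s_j)+(1-\theta_j(1-x_j))s_j$. The right side is nondecreasing in both $s_j$ and $x_j$. Hence $x_j\le z$ during $\ell$ steps implies $s_j\le\sigma_j(z)+\eta$.

Expanding the recursion for $a$ over paths now gives the bound of Step 3, with $\mathcal U_t=\mathcal W_t$. As in Step 4, $|a(t)|\le KC\varrho^{t/2}|a(0)|$ for $t\le\tau$. If $KC|a(0)|\le\eta'$, this forces $\tau=\infty$. ∎

### D. Proof of Theorem 2

We first show that adopters do not exhaust the susceptibles.

**Lemma 4.** Fix $K_1$ and a sufficiently small $\eta$. There is $K_2$ with the following property. Let $H=|A(0)|$ be large, $N\ge H^{K_2+1}$ and $r\ge K_2\log H$. Under any policy with budget $H^{K_1}$, except with probability $Te^{-H/2}$, the following hold for all $t\le T$:

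1. $|A(t)|\le H^{K_2}$;
2. if $t\ge\ell$, then in every community within distance one of an adopter, the open and closed fractions at the three levels are within $\eta$ of their means.

*Proof.* By (5), there are $m_0$ and $\varrho_0<1$ with $\mathbf 1^TM_{\rm off}^{m_0}\le\varrho_0^{m_0}\mathbf 1^T$. The vector $v^T=\sum_{i<m_0}\varrho_0^{-i}\mathbf 1^TM_{\rm off}^i$ satisfies $\mathbf 1\le v\le K\mathbf 1$ and $v^TM_{\rm off}\le\varrho_0v^T$. Put $V(t)=v^TA(t)$, and let $\tau$ be the first time that $|A|>H^{K_2}$.

At each time $t<\min\{\tau,T\}$, we impose two sets of conditions:

- In every community within distance $\ell+1$ of an adopter, the open and closed fractions determined by $[t,t+\ell)$ are within $\eta$ of their means.
- Each $A_j(t+1)$, and also $V(t+1)$, is at most $1+\eta$ times its conditional mean, plus $KH$.

These variables are sums of bounded, conditionally independent terms. By the Chernoff bound, each condition fails with probability at most $e^{-H}$. Only $KH^{K_2}$ of them can fail at a given step, so the total failure probability is at most $Te^{-H/2}$.

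Assume that none fails. A community within distance one of an adopter at time $t$ was within distance $\ell+1$ of an adopter at time $t-\ell$. So the second conclusion holds up to $\min\{\tau,T\}$. Moreover, $a_j\le1/H\le\eta'$ before $\tau$. For $2\ell\le t<\min\{\tau,T\}$, Lemmas 2 and 3 now give

$$A(t+1)\le(1+\epsilon)M_{\rm on}A(t)+KH\mathbf 1,\tag{8}$$

$$V(t+1)\le\varrho V(t)+KH^{K_1}\|A(t)\|_\infty+KH,\tag{9}$$

with $\varrho<1$. The middle term of (9) bounds the adoptions in the warm set.

Since $\rho_\infty<1$, iterating (8) and using (5) gives

$$\|A(t)\|_\infty\le Ke^{-cm}V(t-m)+K^mH$$

for $m\le r/2$ and $t\ge2\ell+m$. For a suitable $m=O(\log H)$, inequality (9) becomes

$$V(t+1)\le\varrho V(t)+\tfrac{1-\varrho}2V(t-m)+H^K.$$

During the first $2\ell+m$ steps, we have $V(t+1)\le KV(t)+KH$. By induction, $V(t)\le H^{K_3}$ up to time $\min\{\tau,T\}$, where $K_3$ does not depend on $K_2$. Taking $K_2>K_3$ gives $\tau>T$. ∎

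Fix $R'\in(R^*,R)$, and take $m$ and the lists $\mathcal S_k$ from Lemma 1.

*Step 1: a reference branching process.* In one step, a particle in $k$ persists with probability $1-\delta_k$. Independently for each $j$, it produces

$$\min\big\{L,\ \operatorname{Poisson}\big((1-\epsilon)\beta_jx_j^{\rm on}\sigma_j(x_j^{\rm on})W_{jk}\big)\big\}\tag{10}$$

new particles in $j$. Its *children* are its descendants $m$ steps later that lie in $\mathcal S_k$, counting the particle itself if it persists. For small $\epsilon$ and large $L$, the number of children has mean at least $4$ and is bounded by a constant $B$.

Let $b=\lceil\log_2H\rceil$ and $P=bm$. Call a particle *fertile* if its $b$th generation of children has at least $2^b$ members. By Hoeffding's inequality, $z$ particles have fewer than $2z$ children with probability at most $e^{-8z/B^2}$. Each particle is therefore fertile with probability at least

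$$c_0=\prod_{i\ge0}\big(1-e^{-8\cdot2^i/B^2}\big)>0.$$

The $b$th generation of a particle in $k$ lies in a fixed set $\mathcal S_k^{(b)}$ of at most $2^{R'P}$ communities.

*Step 2: coupling.* Call community $j$ *ready* at time $t$ if

$$x_j(t)\Big(s_j(t)-\frac{L|A(t)|}N\Big)\ge\Big(1-\frac\epsilon2\Big)x_j^{\rm on}\sigma_j(x_j^{\rm on}).$$

Consider the current adopters one at a time. For each, scan the unassigned susceptibles of a ready community $j$, revealing only whether they adopt through this adopter. Stop after assigning $L$ recruits to it.

At least $Ns_j-L|A|$ susceptibles are available to each adopter. For an adopter in $k$, each trial succeeds with conditional probability at least $\beta_jx_jW_{jk}/N$, because earlier failures only increase this probability. By Poisson approximation, for large $N$, each of the $L$ tail probabilities of the assigned number exceeds that of (10).

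Using its own randomness, the sensor can therefore generate independent variables with law (10), and designate that many actual recruits in every ready community. Distinct adopters thus carry independent reference processes, which consist of distinct actual adopters as long as the communities involved are ready.

*Step 3: the policy.* Put $t_i=2\ell+iP$. For $i\le0$, let $k_i$ be the initial community. The *candidates* at time $t_0$ are the initial adopters who have not yet abandoned. There are at least $cH$ of them, except with probability $e^{-cH}$.

At time $t_{i+1}$, the sensor selects one candidate from time $t_i$ that has turned out to be fertile. Let $k_i$ be its community. The members of its $b$th generation become the candidates at time $t_{i+1}$, and there are at least $H$ of them.

For $i\ge1$, we have $k_i\in\mathcal S^{(b)}_{k_{i-1}}$. The sensor transmits the index of $k_i$ in this set during $(t_{i+1},t_{i+2}]$. This is possible because $RP-1\ge\lceil R'P\rceil$ for large $H$. If the construction fails, the sensor sends arbitrary valid indices from then on.

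During $[t_i,t_{i+1})$, the planner fully nudges the ball of radius $5P$ around $k_{i-2}$. Before $t_0$, it does the same around $k_0$. The budget used is at most $(D+1)^{5P}\le H^{K_1}$.

*Step 4: probability of failure.* During $[t_i,t_{i+1})$, the reference processes can recruit only within distance $3P$ of $k_{i-2}$ and within distance $4P$ of $k_{i-3}$. For large $H$ we have $P\ge2\ell$, so the second part of Lemma 2 applies to all these communities.

On the event of Lemma 4, at most $(\ell+1)H^{K_2}\le(\ell+1)N/H$ individuals were adopters in any window $[t-\ell,t]$. Lemma 3 and the bound on the open fractions then show that every community in which a reference particle can recruit is ready, provided $\eta$ is small and $H$ is large.

The candidates at time $t_i$ are determined by the history up to $t_i$, so their future reference processes are independent. The probability that none is fertile is at most $(1-c_0)^{cH}$. A union bound over the blocks, together with Lemma 4, bounds the probability of extinction by time $T$ by $K(T+P)e^{-c_1H}$, for some $c_1>0$. Taking $T=\lfloor e^{cH}\rfloor$ with $c<c_1/2$ completes the proof. ∎

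### E. Proof of Corollary 1

The template is the $d$-regular tree, with $x^{\rm on}=1$ and $\rho_{\rm off}=1-\delta+\beta x^0\sigma(x^0)$. Let $1\le p\le2$ have conjugate exponent $q$, and put $z=(d-1)^{-1/q}$.

The vector $M_{\rm on}^me_o$ is constant on spheres around $o$. Let $\mu_m(i)$ be its mass on the sphere of radius $i$. Its $\ell^p$ norm then equals $\sum_i\mu_m(i)z^i$, up to a factor polynomial in $m$. Away from $o$, one step multiplies the weight $z^i$ by

$$\varphi=1-\delta+\frac\beta d\big((d-1)z+z^{-1}\big),$$

and at $o$ the factor is at most $\varphi$. Thus $\rho_p\le\varphi$.

The walk on distances tilted by $z$ has nonnegative drift, since $q\ge2$. It leaves $o$ at once and avoids it for $m$ steps with probability at least $c/\sqrt m$. Hence $\rho_p=\varphi$.

By symmetry, $(M_{\rm on}^{2m})_{oo}=\|M_{\rm on}^me_o\|_2^2$, so $\rho_p=\rho_2$ for $p\ge2$. This verifies Assumption 2 and shows that the maximum in (4) is attained with $p\le2$.

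The graphs are $r$-copies with $r$ of order $\log n$. Statement 1 follows from Theorem 1 and $|A(0)|\le nN$. Statement 2 follows from Theorem 2 with $H=\lceil\log^2n\rceil$. ∎

### F. Proof of Theorem 3

Choose $\eta$ so that $\varrho_0=1-\delta+\beta(x^\diamond+\eta)<1$. Since $x^0\le x^\diamond$ and $a\le\mathbf 1$, the argument of Lemma 2 gives $x_j(t)\le x^\diamond+\eta$ for all $t\ge0$ and $j\notin\mathcal W_t$. Hence

$$\mathbb E[A(t+1)\mid\mathcal F_t]\le M_tA(t),\qquad M_t=(1-\delta)I+\beta(x^\diamond+\eta)W+\operatorname{diag}(\mathbf 1_{\mathcal W_t})W.\tag{11}$$

The last matrix has $\ell^2$ operator norm at most $\kappa+\sqrt{|\mathcal W_t|/n}$, which is at most $2\kappa$ when $C\le cn$. Its transpose has $\ell^\infty$ operator norm at most one. By Riesz–Thorin interpolation, $M_t^T$ has norm at most $\varrho=\varrho_0+(2\kappa)^{2/q}$ on both $\ell^2$ and $\ell^q$. Choose $\kappa$ so that $\varrho<1$.

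*Part 1.* For an open-loop policy, condition on its randomness, so that the matrices $M_t$ are fixed. Then $\mathbb E|A(t)|\le\sqrt n\,\varrho^t\|A(0)\|_2\le n\varrho^t$. The deterministic model satisfies $a(t+1)\le M_ta(t)$, and the same bound follows.

*Part 2.* Put $Y_t=\langle W\mathbf 1_{\mathcal W_t},A(t)\rangle$, so that $Y_t\le KC$. Summing the coordinates of (11) gives $\mathbb E|A(t+1)|\le\varrho_0\mathbb E|A(t)|+\mathbb EY_t$. Therefore

$$\sum_{t<T}\mathbb E|A(t)|\le K\Big(|A(0)|+\sum_{t<T}\mathbb EY_t\Big).\tag{12}$$

This proves the bound with $C$.

For the other bound, first fix a sequence of nudges and a number $\vartheta>0$. Choose $\zeta\in(0,1)$ with $\varrho(e^\zeta-1)<\zeta$. With all operations entrywise, define backwards in time

$$g_T=0,\qquad h_t=M_t^T(e^{g_{t+1}}-\mathbf 1)+\vartheta W\mathbf 1_{\mathcal W_t},\qquad g_t=\min\{h_t,\zeta\}.$$

The choice of $\zeta$ gives $\|h_t\|_q\le K\vartheta C^{1/q}$. Since $A_j\le1$,

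$$\langle h_t-g_t,A(t)\rangle\le\zeta^{1-q}\|h_t\|_q^q\le K\vartheta^qC.$$

The coordinates of $A(t+1)$ are conditionally independent Bernoulli variables. Thus (11) yields

$$\mathbb E\big[e^{\vartheta Y_t+\langle g_{t+1},A(t+1)\rangle}\mid\mathcal F_t\big]\le e^{\langle h_t,A(t)\rangle}\le e^{\langle g_t,A(t)\rangle+K\vartheta^qC}.$$

Iterating, we obtain $\mathbb E\exp(\vartheta\sum_{t<T}Y_t)\le\exp(|A(0)|+K\vartheta^qCT)$.

Now take a $(C,R)$-policy and condition on its randomness. Up to time $T$, its trajectory coincides with one of at most $2^{RT}$ open-loop trajectories driven by the same marks. Summing the last bound over them and applying Jensen's inequality gives

$$\vartheta\sum_{t<T}\mathbb EY_t\le TR_T+K\vartheta^qCT.$$

Take $\vartheta=(R_T/C)^{1/q}$ and use (12). The case $R_T=0$ is trivial.

*Part 3.* Divide time into epochs of length $P=2\ell+m$. If an epoch starts with at most $H$ adopters, the planner fully nudges everyone within distance $P+\ell$ of them throughout the epoch. Otherwise it nudges nobody.

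At each step, the sensor reports which of the previous adopters and their neighbors are now adopters. As long as $|A|\le KH$, this uses budget and rate at most a constant times $H$. The policy stops if this bound fails.

As long as $|A(t)|\ge cH$, Chernoff bounds place $|A(t+1)|$ within any fixed relative error of its conditional mean, except with probability $e^{-c'H}$. We work on these events. In particular,

$$\tfrac{1-\delta}2|A(t)|\le|A(t+1)|\le3|A(t)|.\tag{13}$$

In an epoch without nudges, each of the last $m$ steps multiplies $|A|$ by at most $(1+\varrho_0)/2$.

Put $3\epsilon=\beta x^{\rm on}\sigma(x^{\rm on})-\delta>0$. We claim that, in a nudged epoch, each of the last $m$ steps multiplies $|A|$ by at least $1+\epsilon$. Fix such a step $t$, and let $Z$ be the set of individuals who have been adopters so far in the epoch. By (13), $|Z|\le K_P|A(t)|$, where $K_P$ does not depend on $d$. The spectral condition gives

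$$\langle\mathbf 1_Z,WA(t)\rangle\le\kappa\sqrt{|Z||A(t)|}+|Z||A(t)|/n\le\eta|A(t)|,$$

provided $\kappa$ and $H/n$ are small.

Let $\pi$ be the probability of being open at level $x^{\rm on}-\eta$. Call an individual *poor* if fewer than $(\pi-\eta)d$ of its physical neighbors are open at time $t$. This has probability at most $e^{-2\eta^2d}$.

If the epoch starts with $H'$ adopters, all its adopters lie in a set of at most $(d+1)^PH'$ individuals that is known at its start. For large $d$, the expected number of poor individuals in this set is an arbitrarily small fraction of $H'$. This number depends on the marks of at most $(d+1)^{P+1}H'$ individuals, and each of them changes it by at most $d$. By the bounded-differences inequality and (13), at most $\eta|A(t)|$ adopters are poor, except with probability $e^{-c'H}$.

By Lemmas 2 and 3, the open neighbors of adopters outside $Z$ are susceptible and have opinion at least $x^{\rm on}-\eta$. The conditional mean of $|A(t+1)|$ is therefore at least

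$$\Big(1-\delta+\beta(x^{\rm on}-\eta)\big[(\pi-\eta)(1-\eta)-\eta\big]\Big)|A(t)|\ge(1+2\epsilon)|A(t)|$$

for small $\eta$. This proves the claim.

We choose $\eta$ and $\ell$ first. We then take $m$ so large that nudged epochs do not decrease $|A|$ and the other epochs do not increase it. Only afterwards do we fix $\kappa$ and $d_0$.

By induction, every epoch starts with between $((1-\delta)/2)^PH$ and $3^PH$ adopters. Together with (13), this keeps $|A|$ between $cH$ and $KH$ at all times. A union bound over $e^{cH}$ steps, with $c$ small, completes the proof. ∎
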